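# Limits on the Gain of Complex Bayesian Approximate Message Passing over Real AMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many measurements are saved by running Bayesian *approximate message passing* (AMP) on a complex signal directly, instead of on its real and imaginary parts. We compare the noiseless state evolution thresholds $\alpha_C$ and $\alpha_R$ of the two algorithms, for i.i.d. signals of finite variance and circular Gaussian matrices. For every circularly symmetric prior with sparsity rate $\rho$, we prove $\alpha_R\le2\alpha_C+\rho\le4\alpha_C$, together with a counterpart for noisy measurements. When $\alpha_C$ is below a small absolute constant, the bound improves to $\alpha_R\le2\alpha_C$, and the factor two is optimal. No finite rotational symmetry gives such a bound: we construct finite constellations with $\alpha_C$ arbitrarily close to $0$ and $\alpha_R$ arbitrarily close to $1$, for every choice of the real axis.

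## I. Introduction

Compressed sensing recovers a structured signal from fewer linear measurements than unknowns [1]. Approximate message passing (AMP) [2] and its Bayesian version [3] do so at low cost, with an error that is predicted by a scalar recursion called state evolution. Signals in communication, radar and imaging are usually complex. They can be split into real and imaginary parts and passed to real AMP, but this discards the dependence between the two parts. Complex Bayesian AMP (CB-AMP) keeps it. Meng, Wu, Kuang and Lu [4] derived CB-AMP from expectation propagation, and their simulations for Bernoulli-Gaussian signals show a clearly better phase transition than that of real AMP.

The size of this gain has been studied in special cases. Maleki *et al.* [5, Theorem III.6] showed that the complex LASSO gains a factor of two over the real LASSO in the high undersampling limit. Minimax phase transitions for block denoisers are given in [6]. For Bayesian algorithms, numerical phase transitions for particular priors appear in [4], [7], [8], and complex state evolution is proved in [9], [10]. We know of no bound on the Bayesian gain that holds prior by prior.

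In this paper we prove such bounds for the state evolution thresholds, with i.i.d. signals of finite variance and circular Gaussian matrices. For circularly symmetric priors the gain is always at most four. It is at most two when the CB-AMP threshold is below a small absolute constant, and two cannot be improved. The zero-mean Bernoulli-Gaussian prior of [4] gains only about $1.43$ in the sparse limit. Without circular symmetry the gain is unbounded. For circularly symmetric priors at intermediate measurement rates, we locate the best constant only between two and four.

## II. Comparison of Complex and Real Denoising

### A. System Model

As in [4], the measurements are
$$\mathbf y=\mathbf{Ax}+\mathbf w,$$
where $\mathbf A\in\mathbb C^{M\times N}$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries, $M/N\to\alpha$, and $\mathbf w\sim\mathcal{CN}(0,\sigma^2\mathbf I_M)$. The entries of $\mathbf x$ are independent copies of a nonconstant variable $X$ of finite variance. Its sparsity rate is $\rho=\mathbb P(X\ne0)$.

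We call $X$ *circular* if its law is invariant under all rotations. In that case $\Re X$ and $\Im X$ both have the law of $|X|\cos\theta$, where $\theta$ denotes an independent uniform angle.

Identify $\mathbb C$ with $\mathbb R^2$. For a random vector $W\in\mathbb R^d$, $d\in\{1,2\}$, let $Y=W+Z$ with $Z\sim\mathcal N(0,\mathbf I_d)$ independent of $W$. Define
$$\mathcal M(W)=\mathbb E|W-\mathbb E[W|Y]|^2=\mathbb E|Z-\mathbb E[Z|Y]|^2\le d.$$
The two algorithms are governed by
$$m_C(s)=\mathcal M(\sqrt sX),\qquad m_R(s)=\mathcal M(\sqrt s\,\Re X)+\mathcal M(\sqrt s\,\Im X).$$
Revealing side information cannot increase the minimum mean square error (MMSE), so $m_C\le m_R\le2$.

If $f$ is the density of $Y$, then $\mathbb E[Z|Y]=-\nabla f(Y)/f(Y)$. Hölder's inequality between the first and fourth moments of this vector, with $\mathbb E|Z|^4\le8$, gives
$$\mathcal M(W)\ge d-2\|\nabla f\|_1^{2/3}.\tag{1}$$
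If $W=c\xi$ and $\xi$ has a density $h$, then $\|\nabla f\|_1\le\mathbb E\big[|Z|\,\|h(\cdot-Z/c)-h\|_1\big]$. This recovers a fact from [11]:
$$\lim_{c\to\infty}\mathcal M(c\xi)=d\quad\text{if }\xi\text{ has a density on }\mathbb R^d.\tag{2}$$

Below, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\chi_n$ is a chi variable with $n$ degrees of freedom, and $I_0,I_1$ are modified Bessel functions.

### B. Comparison using a Poisson mixture

We use the Poisson representation familiar from shrinkage estimation [12]. Fix $W$ with $|W|=u$, and let $K$ be Poisson with mean $u^2/2$. For $d=1$, expanding $\cosh(uy)$ and $uy\sinh(uy)$ gives, for any $q$ of polynomial growth,
$$\mathbb E\,q(|Y|)=\mathbb E\,q(\chi_{2K+1}),\qquad \mathbb E[WYq(|Y|)]=\mathbb E[2Kq(\chi_{2K+1})].\tag{3}$$

For $d=2$, let $W_\parallel$ and $W_\perp$ be the components of $W$ along and across $Y$. Polar coordinates and the series of $I_0''$ give
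$$\begin{aligned}\mathbb E[W_\parallel^2q(|Y|)]&=u^2\int_0^\infty q(y)\,y\,e^{-(u^2+y^2)/2}I_0''(uy)\,dy\\&=\mathbb E[(2K-1)_+\,q(\chi_{2K})].\end{aligned}\tag{4}$$
Taking $q=1$, we obtain
$$\mathbb E\,W_\perp^2=1-e^{-u^2/2}.\tag{5}$$

For circular $W$, reflection symmetry makes $\mathbb E[W|Y]$ parallel to $Y$. Its squared error is therefore at least $W_\perp^2$. Letting $s\to\infty$ and using (5), we find for circular $X$ that
$$\rho\le\sup_s m_C(s).\tag{6}$$

We now construct one function that both bounds the complex posterior and defines a good real estimator. For $0<\rho<1$ and $y\ge0$, put
$$S(y)=\mathbb P(\chi_3>y)=2y\phi(y)+2\Phi(-y),\qquad q(y)=\frac{\rho}{\rho+(1-\rho)S(y)}.$$
Since $-S'=2y^2\phi\le yS$, we have
$$0\le q'(y)\le y\,q(y)(1-q(y)).\tag{7}$$
Since $S(\chi_3)$ is uniform on $[0,1]$,
$$\mathbb E[\chi_1^2q(\chi_1)^2]=\mathbb E\,q(\chi_3)^2=\int_0^1\frac{\rho^2\,dv}{(\rho+(1-\rho)v)^2}=\rho.\tag{8}$$

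*The complex problem.* Let $W$ be circular with $\mathbb P(W\ne0)\le\rho$. At $|Y|=y$, the likelihood ratio of the uniform law on a circle of radius $u$ against the origin is
$$e^{-u^2/2}I_0(uy)=\mathbb E[v^K/K!],\qquad v=y^2/2.$$

We claim that $S(y)v^k/k!\le1$ for every $k\ge0$. This is clear for $k=0$. For $k\ge1$, Stirling's bound gives $b_k:=e^{-v}v^k/k!\le(2\pi k)^{-1/2}$, and Jensen's inequality gives
$$S(y)=\frac2{\sqrt\pi}\int_v^\infty\sqrt z\,e^{-z}dz\le\frac2{\sqrt\pi}e^{-v}\sqrt{1+v}.$$
Hence
$$\Big(\frac{S(y)v^k}{k!}\Big)^2\le\frac4\pi\big(b_k^2+(k+1)b_kb_{k+1}\big)\le\frac4\pi\cdot\frac{1+\sqrt2}{2\pi}<1.$$

Every such likelihood ratio is thus at most $1/S(y)$, so $\mathbb P(W\ne0|Y)\le q(|Y|)$. By Cauchy-Schwarz,
$$|\mathbb E[W|Y]|^2=\mathbb E[W_\parallel|Y]^2\le q(|Y|)\,\mathbb E[W_\parallel^2|Y].$$
Together with (4), this yields
$$\mathcal M(W)\ge\mathbb E\,G(|W|),\qquad G(u)=u^2-\mathbb E[(2K-1)_+\,q(\chi_{2K})].\tag{9}$$

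*The real problem.* Estimate a real number of modulus $u$ by $Yq(|Y|)$. By (3), the risk is $u^2+\mathbb E\,e_K$, where
$$e_k=\mathbb E[\chi^2q(\chi)^2-4k\,q(\chi)],\qquad\chi=\chi_{2k+1}.$$
Integration by parts and (7) give
$$\mathbb E[(\chi^2-2k-1)q(\chi)]=\mathbb E[\chi q'(\chi)]\le\mathbb E[\chi^2q(\chi)(1-q(\chi))].$$
Thus $\mathbb E[\chi^2q(\chi)^2]\le(2k+1)\mathbb E\,q(\chi)$. As $q$ is increasing, for $k\ge1$ we get
$$e_k\le-(2k-1)\mathbb E\,q(\chi_{2k+1})\le-(2k-1)\mathbb E\,q(\chi_{2k}).$$
Also $e_0=\rho$ by (8). The risk is therefore at most $G(u)+\rho$.

Now take $u=\sqrt s\,|X||\cos\theta|$ and apply (9) conditionally on $\theta$. This proves the following result, whose case $\rho=1$ is trivial.

**Proposition 1.** *For every circular $X$ and every $s>0$,*
$$\tfrac12m_R(s)\le\mathbb E\,m_C(s\cos^2\theta)+\rho.\tag{10}$$

### C. Removing the additive term

The term $\rho$ pays for false alarms at the zero entries. For small $m_C$ we remove it, by showing that the real problem can use a slightly lower detection threshold than the complex one.

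Let $X$ be circular with $\sup_sm_C(s)<\beta\le\beta_0$, where $\beta_0$ is a sufficiently small absolute constant. We will show $\mathcal M(\Re X)\le\beta$. In this subsection, $C$ denotes absolute constants that may change between occurrences.

First, the uniform law on a circle of large radius $u$ has $\mathcal M\ge1$. Its tangential error is (5). Given $Y$, the angle $\vartheta$ between $W$ and $Y$ has density proportional to $e^{u|Y|\cos\vartheta}$. By Laplace's method, $\operatorname{Var}(\cos\vartheta|Y)\sim1/(2u^2|Y|^2)$ as $u|Y|\to\infty$. The radial error is thus at least $1/(Cu^2)$, which exceeds $e^{-u^2/2}$ for large $u$.

Put $r=|X|$ and
$$F(u)=\beta-\mathbb P(r>u),\qquad u>0.$$
This function is nondecreasing and right-continuous. By (6), $0<\beta-\rho\le F\le\beta$.

*Step 1: Every annulus has small mass.* Suppose $a=\mathbb P(u<r\le2u)>0$. Let $b^2=\frac12\log(1/a)$, which is large, and let $W=bX/(2u)$. Reveal $r$ whenever $r\notin\{0\}\cup(u,2u]$.

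The revealed circles with $r>2u$ contribute at least $\mathbb P(r>2u)$ to the MMSE. On the unrevealed event, the subprobability density of $Y$ is at least $\phi_2/2$, where $\phi_2$ is the planar standard normal density. Since
$$\int\frac{\phi_2(y-w)\phi_2(y-w')}{\phi_2(y)}\,dy=e^{\langle w,w'\rangle},$$
this event contributes at least $ab^2/4-2a^2b^2e^{b^2}\ge ab^2/8$. Therefore
$$\frac a{16}\log\frac1a\le F(2u)=F(u)+a.$$
For small $\beta_0$ this implies $a\log(1/a)\le32F(u)$ and $a\le F(u)$. Hence
$$F(2u)-F(u)\le\frac{32F(u)}{\log(1/F(u))}.\tag{11}$$
In particular, $F(2u)\le\sqrt2F(u)$ for all $u$.

*Step 2: Choice of thresholds.* Define
$$\lambda=\inf\{u\ge2:F(u)\ge u^3e^{-u^2/2}\},$$
$$p=\lambda e^{-\lambda^2/2},\qquad D=\lambda^2p,\qquad\Lambda^2=\lambda^2+2\log\lambda.$$
Then $\lambda$ is finite, $e^{\Lambda^2/2}=\lambda^2/p$, and $F(\lambda/2)\le D\le F(\lambda)\le\beta_0$. So $\lambda$ is as large as we wish. By Step 1,
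$$F(v)\le2D\sqrt{v/\lambda}\qquad(v\ge\lambda/2).\tag{12}$$

For $v\le\lambda^{14}$ it follows that $\log(1/F(v))\ge\lambda^2/4$. Iterating (11) $O(\log\lambda)$ times from $\lambda/2$ gives $F(v)\le2D$ in this range. Applying (11) once more gives
$$\mathbb P(v<r\le2v)\le Cp\qquad(0<v\le\lambda^{14}).$$

We will bound error terms by the envelope $g(u)=\sqrt{u/\lambda}\,e^{-u/\lambda}$. Summing over dyadic annuli yields
$$\mathbb E\,g(cr)\le Cp\qquad(c\ge\lambda^{-9}),\tag{13}$$
since $g(cr)\le p$ on $\{r>\lambda^{14}\}$. We repeatedly use the elementary bounds
$$\begin{aligned}u/\lambda&\le Cg(u)&&(u\le2\lambda),\\ u^2\Phi(\Lambda-u)+e^{-u^2/2}&\le Cg(u)&&(u\ge3\lambda/2).\end{aligned}\tag{14}$$

*Step 3: The energy below the complex threshold.* For planar $Z$, let
$$Q(u)=\mathbb P(|(u,0)+Z|\le\Lambda)\le\Phi(\Lambda-u),\qquad B(c)=\mathbb E[c^2r^2Q(cr)].$$
We claim that
$$B(c)\le F(\lambda/c)+Cp\qquad(c\ge\lambda^{-8}).\tag{15}$$

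By (13) and (14), $0\le B\le C_1D$ on $[c/2,c]$ for an absolute constant $C_1$. The divergence theorem gives $Q'(u)=-\Lambda e^{-(u^2+\Lambda^2)/2}I_1(u\Lambda)$. Thus $B$ is continuously differentiable, with
$$cB'(c)=2B(c)-\mathbb E[c^3r^3|Q'(cr)|].$$

Let $c_1$ be the largest point of $[c/2,c]$ at which $c_1B'(c_1)\ge-2C_1D$. It exists, since otherwise $B$ would drop by more than $C_1D$ over this interval. By its maximality, $B(c)\le B(c_1)$.

Put $W=c_1X$ and $U=|W|$, so that $\mathbb E[U^3|Q'(U)|]\le4C_1D$. Using $I_1(z)\ge e^z/(C\sqrt z)$ for $z\ge1$, we obtain
$$\mathbb E\big[\sqrt U\,e^{-(U-\Lambda)^2/2};\,U\ge3\Lambda/4\big]\le Cp/\sqrt\lambda.\tag{16}$$

Let $\hat W=\mathbb E[W|Y]$. The density $f$ of $Y$ satisfies $f\ge\phi_2/2$, and at radius $y$,
$$f|\hat W|=\frac1{2\pi}\mathbb E\big[Ue^{-(U^2+y^2)/2}I_1(Uy)\big].$$
As $I_1(z)\le Ce^z/\sqrt z$ for all $z>0$,
$$\mathbb E[|\hat W|^2;|Y|\le\Lambda]\le C\int_0^\Lambda e^{y^2/2}j(y)^2dy,\qquad j(y)=\mathbb E\big[\sqrt U\,e^{-(U-y)^2/2}\big].\tag{17}$$

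By (13), $j(y)\le C\sqrt\lambda\,p$ for all $y\le\Lambda$. The range $y\le\Lambda-1$ therefore contributes at most $C\lambda^4e^{-\Lambda}p\le Cp$ to (17).

For $y=\Lambda-h$ with $0\le h\le1$, split $j$ at $U=3\Lambda/4$. Above this point, $(U-y)^2\ge(U-\Lambda)^2-h\Lambda/2$, and (16) applies. Below it, the integrand is at most $Cg(U)/\sqrt\lambda$. Hence $j(\Lambda-h)\le Ce^{h\Lambda/4}p/\sqrt\lambda$, and this range contributes at most
$$C\,\frac{\lambda^2}{p}\cdot\frac{p^2}{\lambda}\int_0^1e^{-h\Lambda/2}dh\le Cp.$$
The error of $\hat W$ on $\{|Y|\le\Lambda\}$ is therefore at least $B(c_1)-Cp$.

On $\{|Y|>\Lambda\}$ we keep only the tangential error. Given $U=u$, by (5) and (14) it is at least
$$\big(1-e^{-u^2/2}-u^2Q(u)\big)_+\ge\mathbf 1\{u>\lambda/2\}-Cg(u).$$
Adding the two parts and using $c_1\ge c/2$, we get
$$\beta\ge\mathcal M(W)\ge B(c)+\mathbb P(cr>\lambda)-Cp,$$
which is (15).

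*Step 4: The real estimator.* We use hard thresholding [13], $Y\mathbf 1\{|Y|>\lambda\}$. Its risk at modulus $u$ satisfies
$$H(u)\le u^2\Phi(\lambda-u)+\mathbb E[Z_1^2;|u+Z_1|>\lambda].$$
The last term is at most one. It equals $S(\lambda)\le Cp$ at $u=0$, and its derivative is at most $1/\lambda$ on $[0,\lambda/2]$. Thus
$$H(u)\le u^2\Phi(\lambda-u)+\mathbf 1\{u>\lambda\}+Cg(u)+Cp.\tag{18}$$

To compare $\Phi$ with $Q$, put $\Delta=\Lambda-\sqrt{(\Lambda^2-Z_2^2)_+}$, so that $0\le\Delta\le Z_2^2/\Lambda$. Then
$$Q(u)=\mathbb E\,\Phi(\Lambda-\Delta-u)-\mathbb E\,\Phi(\Delta-\Lambda-u).$$
The second expectation is $O(\lambda^{-2})$. A second-order Taylor bound for the first, about $\mathbb E\Delta\le1/\Lambda$, gives
$$Q(u)\ge\Phi(\Lambda-1/\Lambda-u)-C\lambda^{-2}\qquad(u\ge0).$$

Let $\kappa=(\log\lambda)/(2\lambda^2)$, so that $\Lambda=\lambda\sqrt{1+4\kappa}$. For $u\le3\lambda/2$ and large $\lambda$,
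$$\Lambda-1/\Lambda-(1+\kappa)u\ge\lambda-u+\tfrac12\kappa\lambda-2\kappa^2\lambda-1/\lambda\ge\lambda-u.$$
Together with (14), this shows for all $u\ge0$ that
$$u^2\Phi(\lambda-u)\le u^2Q((1+\kappa)u)+Cg(u).$$

For $\lambda^{-8}\le c\le1$, combining this with (13), (15) and (18) yields
$$\begin{aligned}\mathbb E\,H(cr)&\le(1+\kappa)^{-2}B((1+\kappa)c)+\beta-F(\lambda/c)+Cp\\&\le\beta-\kappa F(\lambda/c)+Cp\\&\le\beta-\tfrac12p\log\lambda+Cp.\end{aligned}\tag{19}$$
The last step uses $F(\lambda/c)\ge D$.

For $0<c<\lambda^{-8}$, we use the cruder bound $H(u)\le\mathbf 1\{u>0\}+Cp+C\lambda^2g(u)$. Note that $g(u)\le C\sum_{i\ge0}2^{-i}\mathbf 1\{0<u\le2^i\lambda\}$ and $\mathbb P(0<r\le v)\le F(v)$. By (12),
$$\mathbb E\,H(cr)\le\beta+Cp+C\lambda^4p\,c^{-1/2}.\tag{20}$$

Finally, average over $c=|\cos\theta|$, whose density is bounded near zero. The last term of (20) contributes at most $Cp$, so
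$$\mathcal M(\Re X)\le\beta-\tfrac14p\log\lambda+Cp<\beta.$$
The hypothesis on $X$ is invariant under scaling, and we arrive at the following result.

**Proposition 2.** *There is an absolute constant $\beta_0>0$ such that, for circular $X$, the condition $\sup_sm_C(s)<\beta\le\beta_0$ implies $\sup_sm_R(s)\le2\beta$.*

## III. State Evolution Analysis

With their variance parameters set to the state evolution values, both algorithms take the form
$$\begin{aligned}\mathbf z^t&=\mathbf y-\mathbf A\hat{\mathbf x}^t+\alpha^{-1}\langle\partial\eta_{t-1}(\mathbf R^{t-1})\rangle\,\mathbf z^{t-1},\\ \mathbf R^t&=\hat{\mathbf x}^t+\alpha^{-1}\mathbf A^H\mathbf z^t,\qquad\hat{\mathbf x}^{t+1}=\eta_t(\mathbf R^t).\end{aligned}$$
Here $\hat x_i^1=\mathbb EX$, $\mathbf z^0=0$, $\partial$ is the Wirtinger derivative, and $\langle\cdot\rangle$ averages over coordinates. CB-AMP takes $\eta_t$ to be the complex posterior mean. Real AMP applies the two marginal posterior means separately to the real and imaginary parts.

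For Lipschitz denoisers and fixed $t$, the mean square error of $\hat{\mathbf x}^t$ converges in probability to $E^t$ [9], [10, Corollary 12], where $E^1=\operatorname{Var}X$ and
$$\Sigma^t=\frac{\sigma^2+E^t}{\alpha},\qquad E^{t+1}=\mathbb E\big|\eta_t(X+\sqrt{\Sigma^t/2}\,Z)-X\big|^2.\tag{21}$$
The posterior means are Lipschitz for bounded and for Bernoulli-Gaussian priors. For priors where they are not, our results concern the recursion (21).

Put $s^t=2/\Sigma^t$, and let $m$ be $m_C$ or $m_R$. Then
$$s^{t+1}=\frac{2\alpha}{\sigma^2+m(s^t)/s^t}.$$
This map is continuous and nondecreasing, with limit $s^1$ at zero. Hence $s^t$ increases to the smallest positive solution of
$$\sigma^2s+m(s)=2\alpha,\tag{22}$$
or to infinity if there is none. For $\sigma=0$, the thresholds for $E^t\to0$ are therefore
$$\alpha_C=\tfrac12\sup_sm_C(s),\qquad\alpha_R=\tfrac12\sup_sm_R(s).$$
They satisfy $\alpha_C\le\alpha_R\le1$ for every prior.

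For circular priors, (6) says that $\rho\le2\alpha_C$. If the nonzero part has a planar density, revealing whether $X=0$ and using (2) gives $\rho\le\alpha_C$. Propositions 1 and 2, with $\beta\downarrow2\alpha_C$ and $\alpha_0=\beta_0/3$, now give the main result.

**Theorem 1.** *Let $X$ be circular with finite variance.*

1. *We have $\alpha_R\le2\alpha_C+\rho\le4\alpha_C$. If the nonzero part of $X$ has a planar density, then $\alpha_R\le3\alpha_C$.*
2. *There is an absolute constant $\alpha_0>0$ such that $\alpha_R\le2\alpha_C$ whenever $\alpha_C\le\alpha_0$.*

The constant $\alpha_0$ produced by our proof is very small, and we have not evaluated it.

Next let $\sigma>0$, and let $s_C$ be the limit of $s^t$ for CB-AMP at rate $\alpha$. For $0<s\le s_C$, Proposition 1 and $\mathbb E\cos^2\theta=1/2$ give
$$\sigma^2s+m_R(s)\le2\,\mathbb E\big[\sigma^2s\cos^2\theta+m_C(s\cos^2\theta)\big]+2\rho<2(2\alpha+\rho).$$
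So for real AMP at rate $2\alpha+\rho$, equation (22) has no solution in $(0,s_C]$. This proves the noisy counterpart.

**Theorem 2.** *For every circular prior of finite variance and every $\sigma>0$, the limit of $\Sigma^t$ for real AMP at rate $2\alpha+\rho$ is at most that for CB-AMP at rate $\alpha$. Consequently, real AMP at that rate, with the complex denoiser used only in its last step, has a limiting state evolution error no larger than that of CB-AMP at rate $\alpha$.*

## IV. Examples and Sharpness Results

### A. Very sparse signals

Let $X$ equal a fixed nonzero vector $\xi$ with probability $\rho$, and zero otherwise. Here $\xi\in\mathbb R^d$ is random, independent of this choice, with a law that does not depend on $\rho$. As $\rho\to0$, the MMSE shows the all-or-nothing behavior known from [14], [15]. We give the short argument, since we need it uniformly in the scale $c$. Put $L=2\log(1/\rho)$, fix $0<\delta<1$, and define
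$$\Gamma(\xi)=\sup_{v>0}v^{-2}\,\mathbb E[|\xi|^2;|\xi|\le v].$$

For a lower bound, reveal $\xi$ and put $u=c|\xi|$. The MMSE is then $\rho u^2$ times the expected posterior probability of zero, given that the entry is nonzero. For a nonzero entry, the posterior log-odds are
$$u^2/2+uZ_1+\log\frac{\rho}{1-\rho}.$$
They tend to $-\infty$ in probability, uniformly for $u^2\le(1-\delta)L$.

For an upper bound, use the estimator $Y\mathbf 1\{|Y|^2>(1+\delta)L\}$. Its risk is $o(\rho)$ at zero. For small $\rho$, its risk at modulus $u$ is at most $3+u^2\mathbf 1\{u^2\le(1+2\delta)L\}$.

Taking the supremum over $c$, then letting $\rho\to0$ and $\delta\to0$, gives $\sup_c\mathcal M(cX)\sim\rho L\,\Gamma(\xi)$. For circular $\xi$, therefore,
$$\lim_{\rho\to0}\frac{\alpha_R}{\alpha_C}=\frac{2\Gamma(\Re\xi)}{\Gamma(\xi)}.\tag{23}$$

The gain thus depends on the amplitude distribution.

- **Constant modulus.** Here $\Gamma(\xi)=1$ and $\Gamma(\Re\xi)=1/2$, so the limit is $1$. Joint sparsity alone gives no gain in this limit.
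- **Zero-mean Gaussian, as in [4].** Here $\Gamma(\xi)=\max_v(1-(1+v)e^{-v})/v\approx0.298$ and $\Gamma(\Re\xi)=\max_v\mathbb P(\chi_3^2\le v)/v\approx0.214$. The limit is about $1.43$.
- **$\log|\xi|$ uniform on $[0,n]$.** Direct integration gives $\Gamma(\xi)\le1/(2n)$. Taking $v=e^{n/2}$ and restricting to $|\cos\theta|\ge e^{-n/2}$ gives $\Gamma(\Re\xi)\ge(1-o(1))/(2n)$. By (23) and Theorem 1, the limit tends to $2$ as $n\to\infty$.

### B. Priors with separated scales

The remaining examples spread the prior over many scales, in the spirit of power allocation for superposition codes [16].

We first need a stability bound. Suppose an observation $O'$ can be computed from another observation $O$, except with probability at most $\varepsilon<1$. Then
$$\operatorname{mmse}(Z|O)\le\operatorname{mmse}(Z|O')+\omega(\varepsilon),\qquad\omega(\varepsilon)=\varepsilon\big(6+16\log\tfrac1\varepsilon\big).\tag{24}$$

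To see this, project $\mathbb E[Z|O']$ onto the ball of radius $b=\sqrt{2\log(1/\varepsilon)}$. By orthogonality and Jensen's inequality, this adds at most $\mathbb E(|Z|-b)_+^2\le2\varepsilon$ to its error. Evaluate the projected estimator at the computed value of $O'$. When that value is wrong, the squared error is at most $8b^2+2(|Z|-b)_+^2$. Adding these contributions proves (24).

Now let $n\ge9$ and $0<a_0<\dots<a_n$. Suppose that $\xi_1,\dots,\xi_n$ satisfy
$$na_{i-1}\le|\xi_i|\le a_i/n,\qquad\mathcal M(\xi_i/a)\le\nu\quad\text{for all }0<a\le a_{i-1}.\tag{25}$$
Let $X$ equal each $\xi_i$ with probability $\rho/n$, and zero otherwise. We show that
$$2\alpha_C\le\rho\nu+n^{-2}+\omega(2/n).\tag{26}$$

Fix $a>0$ and let $Y=X/a+Z$. Choose $j$ with $a_{j-1}<a\le a_j$, where $a_{-1}=0$ and $a_{n+1}=\infty$. Obtain $X'$ from $X$ by replacing component $j$, if there is one, by zero. Let $J$ be the index of the selected component if it exceeds $j$, and let $J=0$ otherwise. On $\{J=0\}$ we have $|X'|/a\le1/n$, so
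$$\operatorname{mmse}(Z\,|\,X'/a+Z,\,J)\le\rho\nu+n^{-2}.$$

Except with probability $1/n+e^{-n^2/32}\le2/n$, we have both $X'=X$ and $|Z|\le n/4$. On that event $Y$ determines $J$, because for $i>j$ we have $J=i$ exactly when $na_{i-1}/2<a|Y|\le na_i/2$. Applying (24) proves (26).

We apply this to circles. For the uniform law on a circle of radius $u$, the estimator $uY/|Y|$ has error at most $2|Z|$. As $u\to\infty$, this error tends to the tangential component of $Z$, so the risk tends to one.

Taking each $\xi_i$ uniform on a sufficiently large circle therefore satisfies (25) with $\nu=1+1/n$. By (6) and (26), $\alpha_C\to\rho/2$ as $n\to\infty$. On the other hand, the real part of the nonzero component has a density, so (2) gives $\alpha_R\ge\rho$. The factor two is thus needed at every rate up to $1/2$.

**Theorem 3.** *For every $\alpha\in(0,1/2]$ and $\varepsilon>0$, there is a bounded circular prior with $\alpha\le\alpha_C\le\alpha+\varepsilon$ and $\alpha_R\ge2\alpha$.*

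### C. Finite constellations

Without circular symmetry, points can be far apart in the plane while all their projections look smooth. This is a finite-scale analogue of the effect in Marstrand's projection theorem [17].

For a planar variable $\xi$, let $f_\varphi$ be the density of $\Re(e^{-\mathrm i\varphi}\xi)+Z_1$, and put
$$V(\xi)=\sup_\varphi\|f_\varphi'\|_1.$$
This quantity is rotation invariant and convex in the law of $\xi$. Fix an integer $k\ge1$ and numbers $b,\delta>0$. We construct a finitely supported $\xi$ such that:

- its law is invariant under rotation by $2\pi/k$;
- its atoms are at distance at least $b$ from each other and from the origin;
- $V(\xi)\le\delta$.

Draw $T=\lceil\ell^{3/2}\rceil$ independent points from $\mathcal N(0,\ell^2\mathbf I_2)$ and consider their empirical law, as $\ell\to\infty$. Let $\bar f$ be the $\mathcal N(0,\ell^2+1)$ density. For fixed $\varphi$, the mean of $f_\varphi'(y)$ is $\bar f'(y)$. Its variance is $O(\bar f(y)/T)$, since $\phi'^2/\phi$ is bounded. Hence
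$$\mathbb E\|f_\varphi'\|_1=O\big(1/\ell+\sqrt{\ell/T}\big)=O(\ell^{-1/4}).$$

Changing one point changes $\|f_\varphi'\|_1$ by at most $2/T$. By the bounded differences inequality, this norm exceeds its mean by $\delta/4$ with probability at most $e^{-T\delta^2/32}$. As a function of $\varphi$, it is Lipschitz with constant $\|\phi''\|_1$ times the average modulus of the points, which is $O(\ell)$ with probability tending to one. A union bound over $\lceil\ell^2\rceil$ equally spaced angles gives $V\le\delta/2$ with probability tending to one.

Replace each point by its orbit of $k$ rotations. This does not increase $V$. Delete an orbit if one of its points is within $b$ of the origin or of another of the $kT$ points. For fixed $k$ and $b$, each orbit is deleted with probability $O(T/\ell^2)\to0$. Deleting a fraction $\zeta$ of the orbits and renormalizing changes $V$ by at most $2\zeta$. For large $\ell$, some outcome therefore has all three properties.

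Starting from $a_0=1$, choose $\xi_i$ in this way with $b=na_{i-1}$ and $\delta=1/n$, and set $a_i=n\max|\xi_i|$. For $a\le a_{i-1}$, decoding to the nearest atom recovers $Z$ from $\xi_i/a+Z$, except with probability $e^{-n^2/8}\le1/n$. By (24), condition (25) holds with $\nu=\omega(1/n)$.

Let $X$ be the equal mixture of $\xi_1,\dots,\xi_n$. Then (26) gives $\alpha_C=O(n^{-1}\log n)$. By convexity $V(X)\le1/n$, so (1) gives
$$\mathcal M\big(\Re(e^{-\mathrm i\varphi}X)\big)\ge1-2n^{-2/3}\qquad\text{for every }\varphi.$$
Imaginary parts are covered by shifting $\varphi$ by $\pi/2$. Letting $n$ grow, we obtain the largest possible separation.

**Theorem 4.** *For every integer $k\ge1$ and every $\varepsilon>0$, there is a finitely supported prior, invariant under rotation by $2\pi/k$, such that $\alpha_C<\varepsilon$ while every rotation of the prior has $\alpha_R>1-\varepsilon$.*

## V. Conclusion

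We have bounded the advantage of CB-AMP over real AMP, as measured by state evolution on circular Gaussian matrices. For circular priors of finite variance, the real threshold is at most twice the complex threshold plus the sparsity rate. When the complex threshold is below a small absolute constant, the additive term can be dropped, and the optimal factor is exactly two. With only a finite rotational symmetry, the two thresholds can lie arbitrarily close to opposite ends of $[0,1]$.

The inequality $\alpha_R\le2\alpha_C$ is trivial for $\alpha_C\ge1/2$. Whether it holds for all circular priors with $\alpha_0<\alpha_C<1/2$ remains open.
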